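\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\SW}{\#\mathrm{W}[1]}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Normalized Group Vitality Indices: Two Complexity Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a group vitality index normalized if the centralities in every component with $n$ nodes and $m$ edges add up to a prescribed amount $h(n,m)$.
Two such indices were recently axiomatized: Group Degree Centrality, which is easy to compute, and Group Attachment Centrality, which is \#P-hard.
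We classify all normalized indices for which $h$ is rational and polynomial-time computable.
Assuming $\FPT\neq\SW$, such an index can be computed exactly in polynomial time if and only if $h(n,m)=\alpha n+\beta m$ with finitely many exceptions.
Under the same assumption, it can be computed in polynomial time on chordal graphs if and only if $h$ agrees with a polynomial whenever $m-n$ is large enough.
We also show that if the index satisfies the Isolated Node and Leaf Node axioms, then it is a multiple of Group Degree Centrality or it is \#P-hard.
\end{abstract}

\section{Introduction}

A vitality index measures the damage that a network suffers when a node is deleted.
\citet{KS} showed that each such index has exactly one extension that measures the damage caused by deleting a group.
They then singled out two indices by prescribing the total centrality of a connected component.
Suppose that isolated nodes score zero and all leaves score the same.
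If the total depends only on the number of nodes, the index is a multiple of Group Attachment Centrality.
If it depends only on the number of edges, the index is a multiple of Group Degree Centrality.

The two normalization axioms look alike, but the first leads to a \#P-hard measure and the second to a trivial one.
Moreover, these are just two members of a large family.
Every function $h(n,m)$ of the numbers of nodes and edges is the component total of exactly one group vitality index, which we denote by $F^h$.
An analyst may therefore decide what a component is worth and let the vitality principle divide that amount.
This raises a basic question: \emph{for which $h$ can the resulting index be computed efficiently?}

We answer it for every rational, polynomial-time computable $h$.
Table~\ref{tab:examples} gives examples.

\begin{itemize}
\item \emph{General Graphs}:
Assuming $\FPT\neq\SW$, the index $F^h$ is polynomial-time computable if and only if $h(n,m)=\alpha n+\beta m$ with finitely many exceptions.
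If the largest exception has $d$ nodes, time $|V|^{d+O(1)}$ suffices, and time $|V|^{\Omega(d)}$ is necessary under the Exponential Time Hypothesis.

\item \emph{Characterization of Degree}:
If $F^h$ satisfies Isolated Node and Leaf Node, then it is a multiple of Group Degree Centrality or it is \#P-hard.
Thus, even when the total may depend on both nodes and edges, tractability selects Degree, unless $\mathrm{FP}=\#\mathrm{P}$.

\item \emph{Chordal Graphs}:
Attachment Centrality is known to be tractable on chordal graphs.
We extend this to every $h$ that agrees with a polynomial whenever $m-n$ is large enough.
Assuming $\FPT\neq\SW$, no other $h$ is tractable on these graphs.
\end{itemize}

The main difficulty is that a single centrality value mixes the values of $h$ on subgraphs of all sizes, and these values are arbitrary.
We overcome it by using the fact that a normalized total cannot tell a pendant path from the same number of pendant leaves, whereas random node deletion affects the two differently.
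Comparing the two lets us isolate the subgraphs of any chosen size.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Component total $h(n,m)$} & \textbf{All graphs} & \textbf{Chordal graphs}\\ \hline
$2m$ (Degree) & polynomial & polynomial\\
$2(n-1)$ (Attachment) & \#P-hard & polynomial\\ \hline
$n$ if $n\ge2$, and $0$ otherwise & polynomial & polynomial\\
$n(n-1)$, or $m^2$ & \#P-hard & polynomial\\
$1$ if $m\ge n$, and $0$ otherwise & \#P-hard & polynomial\\
$2^n-n-1$, or $m \bmod 2$ & \#P-hard & not polynomial unless $\FPT=\SW$\\ \hline
\end{tabular}
\caption{The complexity of some normalized indices. The first two rows are the known cases discussed above.}
\label{tab:examples}
\end{table}

\paragraph{Related Work}
Group vitality indices and the normalization axioms come from \citet{KS}, who build on the node-level theory of \citet{Skibski}.
Other aspects of extending values and centralities to groups are studied by \citet{Union,Unified}.

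On single nodes, $F^h$ is a Myerson value~\citep{Myerson}.
When $h$ depends only on $n$, it is, up to a shift, the centrality of \citet{Gomez}.
The closest complexity results concern individual measures.
\citet{Attachment} proved that Attachment Centrality is \#P-hard in general and tractable on chordal graphs, and \citet{Michalak} proved hardness for connectivity games.
The general algorithm for the Myerson value enumerates all connected subgraphs~\citep{Enumerating}.
Dichotomies for the Shapley value exist in database theory~\citep{Livshits}, but we know of none for the present family, even when $h$ depends only on $n$.

Several ingredients of our proofs are borrowed.
Recovering counts from Shapley values by solving a linear system is a standard method~\citep{Aziz,Michalak}.
Placing a bipartite graph between two terminals goes back to \citet{ProvanBall}, and the parameterized hardness of counting its independent sets is due to \citet{BIS}.
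Inclusion--exclusion over classes of nodes and edges is common in the study of small induced subgraphs~\citep{JerrumMeeks,DMW}.
There the size of the subgraphs is part of the input, while here access to it must first be gained.
Finally, our chordal algorithm computes the probability that a fixed number of terminals stay connected under node failures.
With unboundedly many terminals, this problem is \#P-hard on chordal graphs and tractable on interval graphs~\citep{AC}.

\section{Preliminaries}

Graphs are finite, simple and undirected.
For $G=(V,E)$ and $U\subseteq V$, we write $G[U]=(U,E[U])$ for the induced subgraph, $G-U$ for $G[V\setminus U]$, and $N(U)$ for the set of nodes outside $U$ with a neighbor in $U$.
The set of components is $K(G)$.
A graph is \emph{chordal} if it has no induced cycle of length at least four.
For $p\in[0,1]$, the random set $V_p$ contains each node independently with probability $p$.

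\subsection{Normalized Vitality Indices}

A \emph{group vitality index} has the form $F_S(G)=f(G)-f(G-S)$ for a real function $f$ on graphs.
We write $F_v$ for $F_{\{v\}}$.
The definition implies \emph{Balanced Contributions}: $F_v(G)-F_v(G-u)=F_u(G)-F_u(G-v)$.

Put $g(G)=\sum_{v\in V}F_v(G)$.
\citet[Corollary~1 and the proof of Theorem~2]{KS} showed that $F_v(G)$ is the Shapley value of the game $T\mapsto g(G[T])$, and that one may take
\begin{equation}\label{eq:potential}
f(G)=\sum_{\emptyset\ne T\subseteq V}\frac{(|T|-1)!\,(|V|-|T|)!}{|V|!}\,g(G[T])
=\int_0^1\Ex\big[g(G[V_p])\big]\,\frac{dp}{p}.
\end{equation}
The second equality is the beta integral.
In the same way, the Shapley value takes the form given by \citet{Owen}:
\begin{equation}\label{eq:owen}
F_v(G)=\int_0^1\Ex\big[g(G[V_p\cup\{v\}])-g(G[V_p\setminus\{v\}])\big]\,dp.
\end{equation}

We call a pair $(n,m)$ \emph{feasible} if $n\ge1$ and $n-1\le m\le\binom n2$, and we study the following axiom.

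\begin{description}
\item[Normalization:] There is a function $h$ on feasible pairs such that $\sum_{v\in C}F_v(G)=h(|C|,|E[C]|)$ for all graphs $G$ and all $C\in K(G)$.
\end{description}

\emph{Node-Normalization} and \emph{Edge-Normalization} are the cases in which $h$ depends only on $n$ or only on $m$.
Normalization gives $g(G)=\sum_{C\in K(G)}h(|C|,|E[C]|)$, so $h$ determines $F$.
Conversely, every $h$ defines a normalized index $F^h$ through~\eqref{eq:potential}, because the Myerson value distributes the worth of each component among its members~\citep{Myerson}.

The map $h\mapsto F^h$ is linear.
The totals $n$, $2m$ and $2(n-1)$ give, respectively, the index $|S|$, Group Degree Centrality $D_S(G)=|E|-|E[V\setminus S]|$, and Group Attachment Centrality $A$.
A nonempty connected set $C$ is a component of $G[V_p]$ with probability $p^{|C|}(1-p)^{|N(C)|}$.
Hence
\begin{equation}\label{eq:connected}
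f(G)=\sum_{C\text{ connected}}h(|C|,|E[C]|)\,\frac{(|C|-1)!\,|N(C)|!}{(|C|+|N(C)|)!}.
\end{equation}

\subsection{Complexity Assumptions}

The function $h$ is fixed, and \emph{computing $F^h$} means returning the exact value $F^h_S(G)$ given $G$ and $S$.
All our lower bounds hold already for $|S|=1$.

\emph{Throughout, $h(n,m)$ is rational and computable in time polynomial in $n$.}
For rational $h$ this excludes no tractable index, since $h(n,m)$ is the sum of the centralities in a connected chordal graph with $n$ nodes and $m$ edges.

\#P-hardness refers to polynomial-time Turing reductions.
We use the following known facts.
\begin{itemize}
\item Counting independent sets in bipartite graphs is \#P-hard~\citep{ProvanBall}, and so is computing $A_v(G)$~\citep{Attachment}.
\item If $k$-cliques can be counted in time $\varphi(k)\cdot\poly(|V|)$ for a computable $\varphi$, then $\FPT=\SW$~\citep{FlumGrohe}. In particular, $\mathrm{FP}=\#\mathrm{P}$ implies $\FPT=\SW$.
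\item Under the Exponential Time Hypothesis (ETH), there is $\varepsilon_0>0$ such that, for all large $k$, a $k$-clique cannot be detected in time $O(|V|^{\varepsilon_0k})$. This is what the standard reduction from 3-Coloring gives~\citep[Chapter~14]{Cygan}. In particular, ETH implies $\FPT\ne\SW$.
\end{itemize}

\section{Counting Subgraphs with a Normalized Index}

In this section, we develop the tool behind all our lower bounds.

The \emph{type} of a connected graph with $n$ nodes and $m$ edges is the monomial $x^ay^c$, where $a=n-1$ and $c=m-n+1$.
The types that occur are those with $0\le c\le\binom a2$, and we call these exponents \emph{admissible}.
Gluing two connected graphs at a node multiplies their types.
For a graph $G$ with a root $r$, let $\tau_r(G)$ be the type of the component of $r$.

Put $H(a,c)=h(a+1,a+c)$ for admissible $(a,c)$, and $H(a,c)=0$ otherwise.
Let $\Lambda$ be the linear map on polynomials with $\Lambda(x^ay^c)=H(a,c)$; it treats $p$ as a scalar.
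Finally, let
\[
\delta_1=x-1,\qquad \delta_2=x^2(y-1).
\]
These are differences of types: an edge minus a node, and a triangle minus a three-node path.

\begin{lemma}\label{lem:slice}
Let $G=(V,E)$ have a root $r$, let $V_1,\dots,V_q\subseteq V\setminus\{r\}$ be disjoint, let $s,j\ge0$ be integers, and let $\delta\in\{\delta_1,\delta_2\}$.
With an oracle for $F^h$, the sum
\[
\sum_T\Lambda\big(x^j\delta\cdot\tau_r(G[T\cup\{r\}])\big)
\]
over all $s$-element sets $T\subseteq V\setminus\{r\}$ that meet each of $V_1,\dots,V_q$ can be computed in time $2^q\,\poly(|V|+j)$.
The queries concern single nodes in graphs with $O(|V|+j)$ nodes, and these graphs are chordal if $G$ is.
\end{lemma}

\begin{proof}
Write $F=F^h$ and $\delta=\delta_i$.
Associate with a rooted graph the polynomial $Z=\Ex[\tau_r(G[V_p\cup\{r\}])]$ in $p,x,y$, and define the linear functional
\[
J(Z)=\int_0^1p^i\Lambda(\delta_iZ)\,dp.
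\]

\emph{Step 1: the oracle gives $J(Z)$.}
Attach a leaf $w$ to $r$.
Its marginal contribution is $H(0,0)$ when $r$ is absent and $\Lambda(\delta_1\tau_r)$ when $r$ is present.
By~\eqref{eq:owen}, its centrality is
\begin{equation}\label{eq:leaf}
\tfrac12H(0,0)+\int_0^1p\,\Lambda(\delta_1Z)\,dp.
\end{equation}
Next, let $G'$ be $G$ with two leaves $v,w$ attached to $r$, and let $G''$ be $G'$ with the edge $vw$ added.
The marginal contributions of $w$ in these graphs differ only when $v$ is present.
Splitting according to the presence of $r$, we get
\[
F_w(G'')-F_w(G')=\tfrac16\big(H(1,0)-2H(0,0)\big)+\int_0^1p^2\Lambda(\delta_2Z)\,dp.
\]

\emph{Step 2: removing the integral.}
Let $\xi=px$ and $\zeta=1-p+px$.
Attaching a leaf to the root changes $Z$ to $\zeta Z$.
Attaching a leaf to the root and making it the new root changes $Z$ to $1-p+\xi Z$.
Apply the second operation $l$ times and then the first one $l'$ times.
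The result is $\xi^l\zeta^{l'}Z$ plus a polynomial that does not depend on $G$.
We do the same with the one-node graph, for which $Z=1$, and subtract.
By Step~1, this gives $J(\xi^l\zeta^{l'}(Z-1))$.

Now $p=1-\zeta+\xi$, so $p^{e+j}x^j=(1-\zeta+\xi)^e\xi^j$.
Expanding the right-hand side, we obtain the moments
\[
\int_0^1p^{\,i+j+e}\,P(p)\,dp\quad(0\le e<|V|),\qquad\text{where }P(p)=\Lambda\big(x^j\delta(Z-1)\big).
\]
The degree of $P$ is less than $|V|$.
The matrix that maps its coefficients to these moments is the Gram matrix of $1,p,\dots,p^{|V|-1}$ for the weight $p^{i+j}$, so it is invertible.
Thus we recover $P$ in polynomial time.
Adding the constant $\Lambda(x^j\delta)$ gives the polynomial $\Lambda(x^j\delta Z)$.

\emph{Step 3: selecting the sets.}
Let $\Sigma_s(G)$ be the required sum when $q=0$. Then
\[
\Lambda(x^j\delta Z)=\sum_{s=0}^{|V|-1}\Sigma_s(G)\,p^s(1-p)^{|V|-1-s}.
\]
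The polynomials $p^s(1-p)^{|V|-1-s}$ are linearly independent, so we obtain every $\Sigma_s(G)$.
For general $q$, inclusion--exclusion shows that the required sum is $\sum_{I\subseteq\{1,\dots,q\}}(-1)^{|I|}\Sigma_s(G-\bigcup_{t\in I}V_t)$.

All queried graphs arise from induced subgraphs of $G$ by repeatedly gluing an edge or a triangle at a single node.
This preserves chordality.
\end{proof}

A one-element class $V_t$ forces its node into $T$.
We then say that the node is \emph{pinned}, and we increase $s$ accordingly.

Our first application shows that a nonzero second difference of $H$ lets us count independent sets.

\begin{lemma}\label{lem:bridge}
Let $B$ be a bipartite graph with $|B|$ nodes, and let $\iota$ be the number of its independent sets of size $s$ that meet each of $q$ given disjoint sets.
Let $\delta,\delta'\in\{\delta_1,\delta_2\}$, $0\le c<\binom a2$, and $b\ge a+s+1$.
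With an oracle for $F^h$, the number $\iota\cdot\Lambda(x^by^c\delta\delta')$ can be computed in time $2^{q+a}\,\poly(|B|+b)$.
\end{lemma}

\begin{proof}
Let $L$ and $R$ be the sides of $B$.
Take connected graphs $M_0$ and $M_1$ of types $x^ay^c$ and $x^ay^{c+1}$ on the same $a+1$ nodes, one of which is the root $r$.
Take also a connected graph $Q$ on at most three nodes, with type $\kappa$ and a distinguished node $t$.

For $i\in\{0,1\}$, form $G_i$ from the disjoint union of $M_i$, $B$ and $Q$ by joining $r$ to all of $L$ and $t$ to all of $R$.
In $G_0$ only, add the edge $rt$.
Pin all non-root nodes of $M_i$ and $Q$, and consider an $s$-element set $T\subseteq L\cup R$.

If $T$ contains an edge of $B$, the selected subgraphs of $G_0$ and $G_1$ are both connected, with equal numbers of nodes and edges.
Their types are therefore equal.
If $T$ is independent, the root component has type $x^{a+s+1}y^c\kappa$ in $G_0$ and type $x^{a+|T\cap L|}y^{c+1}$ in $G_1$.

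Apply Lemma~\ref{lem:slice} with $j=b-a-s-1$ to both graphs and subtract.
The result is $\iota\cdot\Lambda(x^by^c\delta\kappa)$ minus a number that does not depend on $Q$.
Since $\delta'$ is the difference of two possible values of $\kappa$, one more subtraction completes the proof.
\end{proof}

\section{General Graphs}

In this section, we show that the complexity of a normalized index is governed by one number.

\begin{definition}
The \emph{order} of $h$ is the least integer $d\ge0$ for which there are $\alpha,\beta$ with $h(n,m)=\alpha n+\beta m$ on all feasible pairs with $n>d$.
If there is no such $d$, the order is infinite.
\end{definition}

No constant term is allowed here.
Thus Degree has order zero, while Attachment has infinite order.

\begin{theorem}\label{thm:general}
Let $d$ be the order of $h$.
\begin{itemize}
\item[(a)] If $d$ is finite, $F^h$ can be computed in time $|V|^{d+O(1)}$.
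\item[(b)] If $d$ is infinite, $F^h$ cannot be computed in polynomial time unless $\FPT=\SW$.
\item[(c)] Under ETH, there are absolute constants $\varepsilon>0$ and $d_0$ such that, if $d_0\le d<\infty$, then $F^h$ cannot be computed in time $O(|V|^{\varepsilon d})$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:bridge} alone is not enough for the proof, because it cannot reach the values of $h$ on nearly complete components.
We handle those with a second construction.
Let
\[
\Phi(b,c)=\Lambda(x^by^c\delta_1)=H(b+1,c)-H(b,c).
\]
For $k\ge3$, a \emph{$k$-witness} is a choice of parameters of one of two kinds:
\begin{itemize}
\item[(W1)] $b\ge2k+3$, $\;0\le c<\binom{b-2k-1}2$, and $\delta,\delta'\in\{\delta_1,\delta_2\}$ with $\Lambda(x^by^c\delta\delta')\ne0$;
\item[(W2)] $b\ge2k$ and $\binom k2\le c\le\binom b2$ with $\Phi(b,0)=\dots=\Phi(b,c-1)\ne\Phi(b,c)$.
\end{itemize}

\begin{lemma}\label{lem:cliques}
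Given a $k$-witness and an oracle for $F^h$, the $k$-cliques of a graph $\Gamma$ can be counted in time $2^{O(b)}\,\poly(|\Gamma|)$.
\end{lemma}

\begin{proof}
For (W1), build a bipartite graph whose sides are two copies of $V(\Gamma)\times\{1,\dots,k\}$.
Make $(v,i)$ on the left and $(w,l)$ on the right \emph{non}-adjacent exactly when $i=l$ and $v=w$, or when $i\ne l$ and $vw$ is an edge of $\Gamma$.
The side and the second coordinate split the nodes into $2k$ classes.
Independent sets with one node in each class correspond bijectively to ordered $k$-cliques of $\Gamma$.
Lemma~\ref{lem:bridge} with $q=s=2k$ and $a=b-2k-1$ counts them.

For (W2), write $c=\binom k2+ki+e$ with $0\le i\le b-k$, $e\ge0$, and $i$ as large as possible.
Then $e\le\binom{b-k}2$: if $i<b-k$, this follows from $e\le k-1$, and otherwise from $c\le\binom b2$.
Add to $\Gamma$ a graph with $b-k$ new nodes and $e$ edges, pin these nodes, and join $i$ of them to all nodes of $\Gamma$.
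Add a root adjacent to all other nodes.
A $k$-element subset of $V(\Gamma)$ with $t$ non-adjacent pairs now gives the type $x^by^{c-t}$.
Hence Lemma~\ref{lem:slice} with $j=0$ and $\delta=\delta_1$ returns
\[
\binom{|\Gamma|}k\Phi(b,0)+\big(\Phi(b,c)-\Phi(b,0)\big)\cdot\#\{k\text{-cliques of }\Gamma\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:affine}
If there is no $k$-witness, then $h$ is affine on the feasible pairs with $n\ge3k+4$.
\end{lemma}

\begin{proof}
Let $b\ge3k+3$.
For $0\le c<\binom k2$, the absence of (W1) gives
\[
\Phi(b,c+1)-\Phi(b,c)=\Lambda(x^{b-2}y^c\delta_1\delta_2)=0.
\]
The absence of (W2) then implies that $\Phi(b,c)=\Phi(b,0)$ for all $c\le\binom b2$.
Moreover, $\Phi(b+1,0)-\Phi(b,0)=\Lambda(x^b\delta_1^2)=0$.
So $\Phi$ equals a constant $\alpha$ on the admissible pairs with $b\ge3k+3$, and on these pairs $H(b,c)=\alpha b+\psi(c)$ for some function $\psi$.
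For any $c$ and sufficiently large $b$,
\[
\psi(c+2)-2\psi(c+1)+\psi(c)=\Lambda(x^by^c\delta_2^2)=0.
\]
Thus $\psi$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Write $h=\alpha n+\beta m+h'$, where $h'$ vanishes for $n>d$.
Then $F^h_S=\alpha|S|+\frac\beta2D_S+F^{h'}_S$.
For $h'$, the sum~\eqref{eq:connected} involves only sets of at most $d$ nodes, and we evaluate it on $G$ and on $G-S$.

(b) Suppose that $F^h$ is polynomial-time computable.
If a $k$-witness exists for every $k\ge3$, exhaustive search finds one in time depending only on $k$.
Lemma~\ref{lem:cliques} then gives $\FPT=\SW$.

Otherwise, by Lemma~\ref{lem:affine}, $h=\alpha n+\beta m+\gamma$ for all large $n$.
The order is infinite, so $\gamma\ne0$.
The function $h'=h+\gamma(n-1)$ has finite order, and $F^{h'}-F^h=\frac\gamma2A$.
By (a), $A$ is polynomial-time computable.
Hence $\mathrm{FP}=\#\mathrm{P}$, and again $\FPT=\SW$.

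(c) Let $d\ge13$ and $k=\lfloor(d-4)/3\rfloor$.
If $h$ were affine for $n\ge3k+4$, this affine function would coincide with the linear one that describes $h$ for large $n$.
The order would then be at most $3k+3<d$.
So a $k$-witness exists; fix one.

The reduction in Lemma~\ref{lem:cliques} now uses Lemma~\ref{lem:slice} a constant number of times, always with $j=0$.
It makes $O(|\Gamma|^2)$ queries on graphs with $O(|\Gamma|)$ nodes, needs a constant number of values of $h$, and otherwise does rational linear algebra in dimension $O(|\Gamma|)$.
An $O(|V|^\rho)$ algorithm for $F^h$, with $\rho\ge1$, therefore counts $k$-cliques in time $O(|\Gamma|^{C\rho})$ for an absolute constant $C$.
Under ETH, $C\rho>\varepsilon_0k$ once $d$ is large enough.
\end{proof}

\section{Group Degree as the Only Tractable Measure}

For many indices, the lower bound can be strengthened to \#P-hardness.
We first consider the two remaining axioms of \citet{KS}.

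\begin{description}
\item[Isolated Node:] Nodes of degree zero have centrality $0$ in every graph.
\item[Leaf Node:] There is a constant $\lambda$ such that nodes of degree one have centrality $\lambda$ in every graph.
\end{description}

\begin{theorem}\label{thm:degree}
If $F^h$ satisfies Isolated Node and Leaf Node, then it is a scalar multiple of Group Degree Centrality or it is \#P-hard to compute.
\end{theorem}

\begin{proof}
Write $F=F^h$.
Take a connected graph $G$ of type $x^ay^c$, and obtain $G'$ by attaching a leaf $w$ to a node $r$.
For each node $v$ of $G$, Balanced Contributions gives
\[
F_v(G')-F_v(G)=F_w(G')-F_w(G'-v).
\]
The right-hand side is $\lambda$ for $v=r$ and zero otherwise.
Summing over $v$ and adding $F_w(G')=\lambda$, we get $H(a+1,c)-H(a,c)=2\lambda$.
Since $H(0,0)=0$, on admissible pairs we have
\begin{equation}\label{eq:psi}
H(a,c)=2\lambda a+\psi(c),\qquad\psi(0)=0.
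\end{equation}

If $\psi(c)=2\mu c$ for some $\mu$, then $F=\mu D+(\lambda-\mu)A$.
This is a multiple of $D$ if $\lambda=\mu$, and it is \#P-hard otherwise.

If $\psi$ is not linear, fix $c$ with $\psi(c+2)-2\psi(c+1)+\psi(c)\ne0$.
Given a bipartite graph $B$, put $a=c+2$ and $b=a+|B|+1$.
The above second difference equals $\Lambda(x^by^c\delta_2^2)$.
So Lemma~\ref{lem:bridge} with $q=0$ counts the independent sets of $B$ of every size in polynomial time.
\end{proof}

By~\eqref{eq:leaf}, every $H$ of the form~\eqref{eq:psi} satisfies both axioms.
Theorem~\ref{thm:degree} therefore selects Degree from an infinite-dimensional family.

\begin{example}
None of the three axioms can be dropped, unless $\mathrm{FP}=\#\mathrm{P}$.
The index $|S|$ violates only Isolated Node.
The number of triangles that meet $S$ violates only Normalization.
Finally, let $h=n$ for $n\ge2$ and $h(1,0)=0$.
This function has order one, and linearity together with~\eqref{eq:connected} gives $f(G)=|V|-\sum_v1/(\deg(v)+1)$.
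The resulting index violates only Leaf Node.
All three are polynomial-time computable, and none is a multiple of Degree.
\hfill$\lrcorner$
\end{example}

For the two original normalization axioms, \#P-hardness holds as soon as the places where $h$ bends are not too far apart.

\begin{corollary}\label{cor:sharp}
Let $F^h$ satisfy Node- or Edge-Normalization, and regard $h$ as a function of one variable.
Suppose there is a polynomial $\pi$ such that every interval $[z,\pi(z)]$, $z\ge1$, contains an integer $t$ with $h(t+2)-2h(t+1)+h(t)\ne0$.
Then computing $F^h$ is \#P-hard.
\end{corollary}

\begin{proof}
The number $\Lambda(x^b\delta_1^2)$ is this second difference at $t=b+1$ in the node case and at $t=b$ in the edge case.
Given a bipartite graph $B$, find a polynomially bounded $b\ge|B|+3$ for which it is nonzero.
Apply Lemma~\ref{lem:bridge} with $q=c=0$, $a=2$, and every $s\le|B|$.
\end{proof}

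In particular, this covers every strictly convex or strictly concave total.

\section{Chordal Graphs}

The graphs in Lemma~\ref{lem:bridge} may have long induced cycles.
In this section, we show that excluding such cycles makes many more indices tractable, and we determine which ones.

\begin{definition}
The function $h$ is \emph{essentially polynomial} if there are $c_0$ and a polynomial $P$ with rational coefficients such that $h(n,m)=P(n,m)$ on all feasible pairs with $m-n+1\ge c_0$.
\end{definition}

This allows infinitely many exceptions.
For example, $h$ may be arbitrary on trees.

\begin{theorem}\label{thm:chordal}
If $h$ is essentially polynomial, then $F^h$ can be computed in polynomial time on chordal graphs.
Otherwise it cannot, unless $\FPT=\SW$.
\end{theorem}

\begin{proof}
The algorithm consists of two dynamic programs on a clique tree, one for the polynomial and one for the exceptions.
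It is given in full in the appendix.
Here we prove the lower bound.

Fix $k\ge3$ and put
\[
\ell=\binom k2,\qquad c_0=\binom{2k}2,\qquad\eta_0=xy-2x+1,\qquad\eta_1=x(y-1)^2.
\]
A \emph{chordal $k$-witness} consists of an admissible pair $(a,c)$ with $c\ge c_0$, an element $\delta\in\{\delta_1,\delta_2\}$, and $\nu\in\{0,1\}$, such that $\Lambda(x^ay^c\delta\eta_\nu^\ell)\ne0$.

\emph{Step 1: a witness lets us count $k$-cliques.}
Write $c=\binom t2+e$ with $0\le e<t$, so that $t\ge2k$.
On $a$ nodes, place a $t$-clique and, if $e>0$, one further node adjacent to $e$ nodes of the clique.
This is possible because $c\le\binom a2$.
Add a root $r$ adjacent to all $a$ nodes.
The resulting graph $M$ has type $x^ay^c$.
Since $t\ge2k$, some $k$ nodes of the $t$-clique are \emph{twins}, that is, they have the same closed neighborhood.

Given a graph $\Gamma$, replace these $k$ twins by $k|\Gamma|$ twins, divided into classes $V_i=V(\Gamma)\times\{i\}$ for $1\le i\le k$.
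For each $i<l$, add a class $W_{il}$ that contains a node $z_{vw}$ for every ordered pair $(v,w)$ of adjacent nodes of $\Gamma$.
If $\nu=1$, join all these nodes to $r$.
Each class $W_{il}$ has two \emph{switches}.
When the first is on, each $z_{vw}\in W_{il}$ is joined to $(v,i)$.
When the second is on, each $z_{vw}\in W_{il}$ is joined to $(w,l)$.
For every setting of the switches, the nodes split into a clique and an independent set, so the graph is chordal.

Pin the remaining non-root nodes of $M$, and apply Lemma~\ref{lem:slice} with $j=0$ and $s=a+\ell$.
Each set $T$ in the sum has exactly one node in each class.
It selects a copy of $M$ together with $\ell$ nodes $z_{vw}$.
Such a node with $u$ selected neighbors, counting the root, multiplies the type of the root component by $\omega(u)$, where $\omega(0)=1$ and $\omega(u)=xy^{u-1}$ for $u\ge1$.

Add up the results over all $4^\ell$ settings, with a factor $-1$ for every switch that is on.
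For a fixed $T$, the signed sum of types factorizes over the classes $W_{il}$.
Suppose that $T$ contains $z_{vw}\in W_{il}$, and let $\chi,\chi'\in\{0,1\}$ indicate whether it contains $(v,i)$ and $(w,l)$.
The corresponding factor is
\[
\sum_{\sigma,\sigma'\in\{0,1\}}(-1)^{\sigma+\sigma'}\omega(\nu+\sigma\chi+\sigma'\chi')=\chi\chi'\,\eta_\nu.
\]
The sets $T$ with no zero factor correspond bijectively to ordered $k$-cliques of $\Gamma$.
So the total is
\[
k!\cdot\#\{k\text{-cliques of }\Gamma\}\cdot\Lambda(x^ay^c\delta\eta_\nu^\ell).
\]
This takes time $2^{O(a+\ell)}\,\poly(|\Gamma|)$ and uses only chordal queries.

\emph{Step 2: without a witness, $h$ is essentially polynomial.}
Let $\mathcal I$ be the space of polynomials $P$ such that $\Lambda(x^ay^cP)=0$ for all admissible $(a,c)$ with $c\ge c_0$.
For such a pair, both $(a+1,c)$ and $(a+1,c+1)$ are admissible.
Hence $\mathcal I$ is closed under multiplication by elements of $\mathbb Q[x,xy]$.
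If there is no witness, $\mathcal I$ contains all four polynomials $\delta\eta_\nu^\ell$.

Put $\theta=xy-x$.
Then $\theta,\eta_0\in\mathbb Q[x,xy]$, and
\[
x-1=\theta-\eta_0,\qquad\theta^2=x\eta_1.
\]
Every term in the binomial expansion of $(\theta-\eta_0)^{3\ell}$ is therefore a multiple of $\eta_0^\ell$ or of $\eta_1^\ell$ by an element of $\mathbb Q[x,xy]$.
Multiplying by $\delta_1$, we get $(x-1)^{3\ell+1}\in\mathcal I$.
In other words, for each $c\ge c_0$, the differences of order $3\ell+1$ of $H(\cdot,c)$ vanish on its whole admissible range.
So on that range
\[
H(a,c)=\sum_{i=0}^{3\ell}\psi_i(c)\,a^i
\]
for some rational numbers $\psi_i(c)$.

We also have $\delta_2\eta_1^\ell=x^{\ell+2}(y-1)^{2\ell+1}\in\mathcal I$.
Let $\Delta$ be the forward difference in $c$.
For each $c\ge c_0$ and all large $a$, it follows that $\sum_i(\Delta^{2\ell+1}\psi_i)(c)\,a^i=0$.
Hence $\Delta^{2\ell+1}\psi_i$ vanishes for $c\ge c_0$, and each $\psi_i$ is a polynomial on this range.
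Thus $h$ is essentially polynomial.

Consequently, if $h$ is not essentially polynomial, a chordal $k$-witness exists for every $k\ge3$, and exhaustive search finds one in time depending only on $k$.
By Step~1, a polynomial algorithm for $F^h$ on chordal graphs then implies $\FPT=\SW$.
\end{proof}

For the axioms of \citet{KS}, the two dichotomies read as follows.

\begin{corollary}
Assume $\FPT\ne\SW$.
Let $F^h$ satisfy Node- or Edge-Normalization, and regard $h$ as a function of one variable $t$.
Then $F^h$ is polynomial-time computable on all graphs if and only if $h(t)/t$ is eventually constant, and on chordal graphs if and only if $h(t)$ is eventually a polynomial.
\end{corollary}

\begin{proof}
A bound on $n$ or on $m$ leaves finitely many feasible pairs, so both conditions are sufficient by Theorems~\ref{thm:general} and~\ref{thm:chordal}.
Conversely, if $h=\alpha n+\beta m$ for large $n$, the coefficient of the variable on which $h$ does not depend must vanish.
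If $h$ is essentially polynomial, restrict it to the pairs with $m-n+1=c_0$, which are feasible for all large $n$.
\end{proof}

\section{Conclusions}

We have determined, assuming $\FPT\ne\SW$, which rational normalized group vitality indices can be computed exactly in polynomial time.
On general graphs, they are the combinations of Degree, group size, and a correction that involves only connected sets of bounded size.
On chordal graphs, they are the indices with an essentially polynomial total, of which Attachment Centrality is a simple case.

Several questions remain open.
We proved \#P-hardness for large subfamilies but not for every intractable index, since our reductions slow down when the witnesses are very sparse.
It would also be useful to know which totals admit a multiplicative approximation, and whether comparing two groups can be easier than evaluating them.
Finally, one may seek a similar classification for the problem of selecting the best group of a given size.

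\begin{thebibliography}{99}
\small

\bibitem[AboElFotoh and Colbourn(1990)]{AC}
H.~M. AboElFotoh and C.~J. Colbourn.
Efficient algorithms for computing the reliability of permutation and interval graphs.
\emph{Networks}, 20, 1990.

\bibitem[Aziz et~al.(2009)]{Aziz}
H.~Aziz, O.~Lachish, M.~Paterson, and R.~Savani.
Power indices in spanning connectivity games.
In \emph{AAIM}, 2009.

\bibitem[Curticapean et~al.(2019)]{BIS}
R.~Curticapean, H.~Dell, F.~Fomin, L.~A. Goldberg, and J.~Lapinskas.
A fixed-parameter perspective on \#BIS.
\emph{Algorithmica}, 81, 2019.

\bibitem[Cygan et~al.(2015)]{Cygan}
M.~Cygan, F.~Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[D{\"o}ring et~al.(2024)]{DMW}
S.~D{\"o}ring, D.~Marx, and P.~Wellnitz.
Counting small induced subgraphs with edge-monotone properties.
In \emph{STOC}, 2024.

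\bibitem[Flum and Grohe(2004)]{FlumGrohe}
J.~Flum and M.~Grohe.
The parameterized complexity of counting problems.
\emph{SIAM Journal on Computing}, 33, 2004.

\bibitem[Gavril(1974)]{Gavril}
F.~Gavril.
The intersection graphs of subtrees in trees are exactly the chordal graphs.
\emph{Journal of Combinatorial Theory, Series B}, 16, 1974.

\bibitem[G{\'o}mez et~al.(2003)]{Gomez}
D.~G{\'o}mez, E.~Gonz{\'a}lez-Arang{\"u}ena, C.~Manuel, G.~Owen, M.~del Pozo, and J.~Tejada.
Centrality and power in social networks: a game theoretic approach.
\emph{Mathematical Social Sciences}, 46, 2003.

\bibitem[Jerrum and Meeks(2015)]{JerrumMeeks}
M.~Jerrum and K.~Meeks.
The parameterised complexity of counting connected subgraphs and graph motifs.
\emph{Journal of Computer and System Sciences}, 81, 2015.

\bibitem[K\k{e}pczy{\'n}ski and Skibski(2025)]{Union}
P.~K\k{e}pczy{\'n}ski and O.~Skibski.
Sequential elimination and Union Shapley value for group assessment in coalitional games.
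arXiv:2505.21122, 2025.

\bibitem[K\k{e}pczy{\'n}ski and Skibski(2026)]{Unified}
P.~K\k{e}pczy{\'n}ski and O.~Skibski.
A unified framework for extending centrality measures to groups.
arXiv:2611.06754, 2026.

\bibitem[Kucharczuk and Skibski(2026)]{KS}
N.~Kucharczuk and O.~Skibski.
Group vitality indices: Axioms and algorithms.
arXiv:2605.09791, 2026.

\bibitem[Livshits et~al.(2021)]{Livshits}
E.~Livshits, L.~Bertossi, B.~Kimelfeld, and M.~Sebag.
The Shapley value of tuples in query answering.
\emph{Logical Methods in Computer Science}, 17, 2021.

\bibitem[Michalak et~al.(2013)]{Michalak}
T.~Michalak, T.~Rahwan, P.~Szczepa{\'n}ski, O.~Skibski, R.~Narayanam, M.~Wooldridge, and N.~Jennings.
Computational analysis of connectivity games with applications to the investigation of terrorist networks.
In \emph{IJCAI}, 2013.

\bibitem[Myerson(1977)]{Myerson}
R.~B. Myerson.
Graphs and cooperation in games.
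\emph{Mathematics of Operations Research}, 2, 1977.

\bibitem[Owen(1972)]{Owen}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18, 1972.

\bibitem[Provan and Ball(1983)]{ProvanBall}
J.~S. Provan and M.~O. Ball.
The complexity of counting cuts and of computing the probability that a graph is connected.
\emph{SIAM Journal on Computing}, 12, 1983.

\bibitem[Skibski(2021)]{Skibski}
O.~Skibski.
Vitality indices are equivalent to induced game-theoretic centralities.
In \emph{IJCAI}, 2021.

\bibitem[Skibski et~al.(2019a)]{Attachment}
O.~Skibski, T.~Rahwan, T.~Michalak, and M.~Yokoo.
Attachment centrality: Measure for connectivity in networks.
\emph{Artificial Intelligence}, 274, 2019.

\bibitem[Skibski et~al.(2019b)]{Enumerating}
O.~Skibski, T.~Rahwan, T.~Michalak, and M.~Wooldridge.
Enumerating connected subgraphs and computing the Myerson and Shapley values in graph-restricted games.
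\emph{ACM Transactions on Intelligent Systems and Technology}, 10, 2019.

\end{thebibliography}

\appendix

\section{Proof of the Algorithmic Part of Theorem~\ref{thm:chordal}}

\begin{proof}
Induced subgraphs of chordal graphs are chordal, so it suffices to compute $f(G)$.

A chordal graph has a \emph{clique tree} $\mathcal T$ with at most $|V|$ bags, computable in polynomial time~\citep{Gavril}.
Each bag is a clique of $G$, every node and edge of $G$ lies in a bag, and the bags containing a node $v$ form a subtree $\mathcal T(v)$.
The \emph{separator} $X_e$ of a tree edge $e$ is the intersection of its two bags, which may be empty.

For $U\subseteq V$, let $\mathcal T(U)$ be the union of the subtrees $\mathcal T(v)$ over $v\in U$.
It consists of the bags that meet $U$ and the tree edges whose separators meet $U$.
Two nodes are adjacent exactly when their subtrees share a bag.
Hence the components of the forest $\mathcal T(U)$ correspond to those of $G[U]$.

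Let $X$ range over all bags, with sign $\sigma_X=1$, and over the separators of all tree edges, with sign $\sigma_X=-1$.
The number of components of a forest is its number of nodes minus its number of edges.
Applying this to $\mathcal T(U)$, to $\mathcal T(v)$, and to $\mathcal T(v)\cap\mathcal T(w)$ gives
\begin{equation}\label{eq:euler}
|K(G[U])|=\sum_{X:\,X\cap U\ne\emptyset}\sigma_X,\qquad
|U|=\sum_X\sigma_X|X\cap U|,\qquad
|E[U]|=\sum_X\sigma_X\binom{|X\cap U|}2.
\end{equation}
If $U$ is connected, then $\mathcal T(v)\cap\mathcal T(U)$ is a tree for $v\in U\cup N(U)$ and is empty for all other $v$.
In that case,
\begin{equation}\label{eq:neighbors}
|U|+|N(U)|=\sum_{X:\,X\cap U\ne\emptyset}\sigma_X|X|.
\end{equation}

By linearity in $h$, it is enough to treat three cases.

\emph{Case 1: $h$ vanishes whenever $m-n+1\ge c_0$.}
A connected graph that contains a $t$-clique has $m-n+1\ge\binom{t-1}2\ge t-2$.
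So a set $U$ that contributes to~\eqref{eq:connected} meets every bag in at most $c_0+2$ nodes.

We count all sets with this property according to the values of the four sums in~\eqref{eq:euler} and~\eqref{eq:neighbors}.
Root $\mathcal T$ and process it bottom-up.
The state at a bag consists of its intersection with $U$ and the four partial sums over its subtree.
Children are merged one at a time: we require agreement on the separator, add the partial sums, and include the separator's term.
There are $O(|V|^{c_0+2})$ possible intersections, and the sums are polynomially bounded integers, so this takes polynomial time.

At the root, we keep the states whose first sum equals one.
They count exactly the connected sets, and their other three sums determine $|U|$, $|E[U]|$ and $|N(U)|$.
This evaluates~\eqref{eq:connected}.

\emph{Case 2: $h=1$.}
This case is equivalent to computing Attachment Centrality.
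By~\eqref{eq:euler},
\[
\Ex[g(G[V_p])]=\sum_X\sigma_X\big(1-(1-p)^{|X|}\big),
\]
and we integrate as in~\eqref{eq:potential}.

\emph{Case 3: $h=n^im^j$ with $i+j\ge1$.}
Here $g(G[V_p])$ counts the tuples of $i$ nodes and $j$ edges that lie in a single component of $G[V_p]$.
There are polynomially many tuples in $G$.
Fix one, and let $U$ be the set of the at most $i+2j$ nodes that it involves.
Its expected contribution is $p^{|U|}$ times the probability that $U$ lies in one component of $G[V_p\cup U]$.
By~\eqref{eq:potential}, it remains to compute this probability as a polynomial in $p$.

For each node of $U$, choose a bag that contains it, and let $\mathcal R$ be the smallest subtree containing the chosen bags.
By the correspondence of components, the event occurs exactly when the separator of every edge of $\mathcal R$ meets $V_p\cup U$.
Let $E_0$ be the set of edges of $\mathcal R$ whose separators miss $U$.
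By inclusion--exclusion, the probability is
\begin{equation}\label{eq:reliability}
\sum_{E'\subseteq E_0}(-1)^{|E'|}(1-p)^{|\bigcup_{e\in E'}X_e|}.
\end{equation}

Root $\mathcal R$ at a chosen bag.
Then $\mathcal R$ is a union of at most $|U|$ paths that start at the root.
Process the edges of $E_0$ in order of nonincreasing depth, deciding for each whether it belongs to $E'$.
For each of the paths, remember only the most recently selected edge on it, if there is one.

We claim that this determines how many new nodes the separator of the current edge $e$ adds to the union.
Let $e'$ be any edge selected earlier, and let $e''$ be the remembered edge of a path through $e'$.
Then $e'$ equals $e''$ or lies below it.
The edge $e$ does not lie below $e''$, because $e''$ was processed first.
So every subtree that contains $e$ and $e'$ also contains $e''$, which gives $X_e\cap X_{e'}\subseteq X_{e''}$.
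The new nodes are therefore exactly those of $X_e$ that lie in no remembered separator.

Selecting $e$ multiplies the weight by $-(1-p)^t$, where $t$ is the number of new nodes.
There are at most $|V|^{|U|}$ states, and each stores a polynomial of degree at most $|V|$ with integer coefficients of $O(|V|)$ bits.
Thus~\eqref{eq:reliability} is computed in polynomial time.
\end{proof}

\end{document}
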